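# Worst-case truncation horizons for an interval-valued recursive least squares estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the interval-valued estimator that Bako, Ndiaye and Blanco derived from recursive least squares with forgetting factor $\lambda$. For $n\ge2$ parameters, bounded noise and persistently exciting regressors, they proved stability when the truncation horizon $m$ satisfies $\lambda^{-m}>n\kappa$. Here $\kappa$ is the ratio of uniform upper and lower bounds on the information matrix. Under the same assumptions, we replace $n\kappa$ by $\cosh(\ln\kappa)+\sqrt{n-1}\,\sinh(\ln\kappa)$. When a symmetric conference matrix of order $n$ exists, the resulting horizon is worst-case optimal up to $2n^{3/2}$ samples, for all $\lambda$ and $\kappa$. For $n\ge4$, we also show that a horizon independent of $\lambda$ suffices if the ratio of the excitation levels is below $(\sqrt n+1)/(\sqrt n-1)$. This ratio cannot be increased when $n$ is a power of 4.

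## 1. Introduction

When the noise affecting a regression model is known only through bounds, it is natural to ask for an interval guaranteed to contain the parameters. Computing such an interval online raises a classical difficulty. The linear image of a box is generally not a box, and enclosing it repeatedly can make the bounds diverge even though the underlying dynamics are stable. This is the wrapping effect [7].

Bako, Ndiaye and Blanco [1] bound the error of recursive least squares (RLS) and limit wrapping by propagating each box exactly for $m$ steps before enclosing it again. Memory and computation grow with $m$. Their main theorem guarantees stability under persistent excitation and bounded noise when $\lambda^{-m}>n\kappa$, where $\kappa=\gamma_2/\gamma_1$ and the eigenvalues of the information matrix stay in $[\gamma_1,\gamma_2]$. This horizon diverges as $\lambda\to1$, however good the data are.

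In this paper, we ask how large $m$ really has to be. For real $p\ge2$ and $\kappa\ge1$, let
$$
\Lambda_p(\kappa)=\cosh(\ln\kappa)+\sqrt{p-1}\,\sinh(\ln\kappa)\ \le\ \frac{1+\sqrt{p-1}}2\,\kappa. \tag{1}
$$
Under the assumptions of [1], with excitation levels $\alpha\le\beta$, we obtain the following results.

- The condition $\lambda^{-m}>\Lambda_n(\kappa)$ suffices (Theorem 1). If a symmetric conference matrix of order $n$ exists, this horizon is worst-case optimal up to an additive term depending only on $n$.
- For $n\ge4$ and $\beta/\alpha<(\sqrt n+1)/(\sqrt n-1)$, a single horizon works for every $\lambda$ (Corollary 2). If $n$ is a power of 4 and $\beta/\alpha$ exceeds this value, the worst-case horizon has order $1/(1-\lambda)$.
- Letting first $\lambda\to1$ and then $n\to\infty$, the worst-case critical value of $\lambda^{-m}$ is asymptotic to $\max(1,\sqrt n\sinh\ell-\cosh\ell)$, uniformly in $\ell=\ln(\beta/\alpha)>0$ (Corollary 3).

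The lower bounds concern this family of estimators with unstructured regressors.

The closest work is [1], and we know of no later improvement of its horizon. Interval bounds based on RLS appear in [4], and the truncation device appears for state estimation in [2]. An alternative based on linear programming is given in [3]. Our proofs use the chord argument behind the Kantorovich inequality, a trace bound in the spirit of Wolkowicz and Styan [11], and storage functions in the sense of Willems [10]. Matrices whose off-diagonal entries have equal modulus play a similar extremal role for projection constants [6].

**Outline.** Section 2 recalls the estimator and states the problem. Section 3 collects properties of the RLS transition matrix, from which Section 4 derives the stability conditions. Section 5 gives the lower bounds. Time-varying parameters are treated in Section 6, numerical values are given in Section 7, and Section 8 concludes.

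**Notation.** The absolute value $|M|$ and the order $\le$ are entrywise, while $\preceq$ is the positive semidefinite order. We write $\|\cdot\|_2$ for the Euclidean and spectral norms. The Frobenius norm is $\|\cdot\|_F$, with inner product $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. Throughout, $n\ge2$, $0<\lambda<1$ and $\mu=\lambda^m$.

## 2. Problem statement

The data are generated by
$$
y(t)=x(t)^\top\theta^\circ+v(t),\qquad \theta^\circ\in\mathbb R^n .
$$

**Assumption 1.** Known bounded sequences $c_v,r_v$ satisfy $|v(t)-c_v(t)|\le r_v(t)$, and known vectors $c_\theta(0),r_\theta(0)$ satisfy $|\theta^\circ-c_\theta(0)|\le r_\theta(0)$.

We allow a reference matrix $\Sigma\succ0$ in the usual excitation condition [5]. Let $\chi$ be its spectral condition number and put $\bar n=n\chi$. The setting of [1] is $\Sigma=I$, for which $\bar n=n$.

**Definition 1.** The regressor is *persistently exciting* (PE) with parameters $(\alpha,\beta,T)$, where $0<\alpha\le\beta$, if
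$$
\alpha\Sigma\preceq\sum_{k=t+1}^{t+T}x(k)x(k)^\top\preceq\beta\Sigma\qquad\forall t\ge0 .
$$

The choice of $\Sigma$ affects the constants but not the class of PE regressors. Assumption 1 and the PE condition are in force throughout.

### 2.1. The truncated estimator

The information matrix $R(t)$, denoted $P^{-1}(t)$ in [1], and the RLS gain are
$$
R(t)=\lambda R(t-1)+x(t)x(t)^\top,\qquad q(t)=R(t)^{-1}x(t),
$$
with $R(0)\succ0$. Since $A(t)=I-q(t)x(t)^\top$ equals $\lambda R(t)^{-1}R(t-1)$, the transition matrix has the well-known form
$$
\Phi(t,s)=A(t)\cdots A(s+1)=\lambda^{t-s}R(t)^{-1}R(s). \tag{2}
$$
The untruncated interval of [1] has center and radius
$$
\begin{aligned}
c_\theta(t)&=A(t)c_\theta(t-1)+q(t)\big(y(t)-c_v(t)\big),\\
r_\theta(t)&=|\Phi(t,0)|r_\theta(0)+\sum_{k=1}^t|\Phi(t,k)q(k)|r_v(k).
\end{aligned}
$$
The truncated radius $\hat r_{\theta,m}(t)$ equals $r_\theta(t)$ for $t\le m$. For $t>m$,
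$$
\hat r_{\theta,m}(t)=|\Phi(t,t-m)|\,\hat r_{\theta,m}(t-m)+d(t),\qquad
d(t)=\sum_{k=t-m+1}^t|\Phi(t,k)q(k)|r_v(k). \tag{3}
$$
By [1, Lemma 2, Proposition 1 and Lemma 4], the sequences $R$, $R^{-1}$, $c_\theta$ and $r_\theta$ are bounded, and
$$
|\theta^\circ-c_\theta(t)|\le r_\theta(t)\le\hat r_{\theta,m}(t)\qquad\text{for all }t,m .
$$
Hence $(c_\theta,\hat r_{\theta,m})$ is a bounded-input bounded-output stable interval estimator exactly when $m$ is admissible in the following sense.

**Definition 2.** Given $x$, $R(0)$ and $\lambda$, the horizon $m$ is *admissible* if $\hat r_{\theta,m}$ is bounded for every $r_\theta(0)$ and every bounded $r_v$.

**Problem.** If $\gamma_1I\preceq R(t)\preceq\gamma_2I$ for all $t$, then by [1, Theorem 2 and Eq. (35)] every horizon larger than
$$
m^\star=\frac{\ln(n\gamma_2/\gamma_1)}{\ln(1/\lambda)} \tag{4}
$$
is admissible. We seek the best such threshold, in terms of either $\gamma_2/\gamma_1$ or $(\alpha,\beta,T)$.

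## 3. Some properties of the RLS transition matrix

### 3.1. Reduction to matrix products

For $s\ge0$ and $j\ge1$, write $\Phi_j^s=\Phi(s+jm,s+(j-1)m)$.

**Lemma 1.** *Suppose there are $K>0$, $\varrho\in(0,1)$ and $t_0\ge0$ such that*
$$
\prod_{j=1}^i\big\||\Phi_j^s|\big\|_2\le K\varrho^i\qquad\forall s\ge t_0,\ i\ge1 .
$$
*Then $m$ is admissible. If $t_0=0$, then moreover*
$$
\|\hat r_{\theta,m}(t)-r_\theta(t)\|_2\le\frac{K\varrho}{1-\varrho}\max_{s\le t}\|r_\theta(s)\|_2 .
$$

*Proof.* Set $d(t)=r_\theta(t)$ for $1\le t\le m$, so that $0\le d(t)\le r_\theta(t)$ for all $t\ge1$. Iterating (3) gives
$$
0\le\hat r_{\theta,m}(t)-r_\theta(t)\le\sum_{i\ge1:\ s=t-im\ge1}|\Phi_i^s|\cdots|\Phi_1^s|\,r_\theta(s).
$$
For $t_0=0$, both claims follow by summing a geometric series. If $t_0>0$, each product has at most $\lceil t_0/m\rceil$ factors starting before $t_0$. These come from a finite set of matrices and can be absorbed into $K$. ∎

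Now let $G_m(t)=\sum_{k=t-m+1}^t\lambda^{t-k}x(k)x(k)^\top$, so that
$$
R(t)=\mu R(t-m)+G_m(t)\qquad(t\ge m). \tag{5}
$$

**Lemma 2.** *(a) For $m\ge T$ there is $g>0$ such that $g\Sigma\preceq G_m(t)\preceq g\kappa_m\Sigma$ for all $t\ge m$, where*
$$
\kappa_m=\frac\beta\alpha\,\lambda^{1-T}\,\frac{\lceil m/T\rceil}{\lfloor m/T\rfloor}.
$$
*(b) If $g_1\Sigma\preceq G_m(t)\preceq g_2\Sigma$ for all $t\ge m$, then for every $\epsilon>0$ and all large $t$,*
$$
(g_1-\epsilon)\Sigma\preceq(1-\mu)R(t)\preceq(g_2+\epsilon)\Sigma .
$$

*Proof.* Split $G_m(t)$ into blocks of length $T$, going backwards from $t$. The weights in block $i\ge0$ lie in $[\lambda^{iT+T-1},\lambda^{iT}]$, and an incomplete block is contained in a full window. With $w_L=\sum_{i=0}^{L-1}\lambda^{iT}$, we get
$$
\alpha\lambda^{T-1}w_{\lfloor m/T\rfloor}\Sigma\preceq G_m(t)\preceq\beta w_{\lceil m/T\rceil}\Sigma .
$$
Since $w_L/L$ is nonincreasing, (a) follows.

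For (b), let $0\le s<m$. By (5), the matrix $(1-\mu)R(s+jm)$ equals $(1-\mu)\mu^jR(s)$ plus a positive combination of matrices $G_m(\cdot)$ of total weight $1-\mu^j$. Let $j\to\infty$. ∎

### 3.2. Two trace inequalities

Write $M^\Sigma=\Sigma^{-1/2}M\Sigma^{1/2}$. For $b\ge0$ we have $|M^\Sigma|\le bI+|(M-bI)^\Sigma|$. The spectral norm is monotone on nonnegative matrices and is at most the Frobenius norm. Therefore
$$
\big\||M^\Sigma|\big\|_2\le b+\sqrt\chi\,\|M-bI\|_F\qquad\forall b\ge0. \tag{6}
$$

**Lemma 3.** *Let $\ell>0$, $C=\cosh\ell$, $S=\sinh\ell$, $c_0=\cosh(\ell/2)$ and $s_0=\sinh(\ell/2)$. Let $U,V$ be symmetric with spectral norm at most 1, and let $Z=(c_0I+s_0V)(c_0I+s_0U)$. Then*
$$
\big\||Z^\Sigma|\big\|_2\le C+\sqrt{\bar n-1}\,S+\frac S{2n}\operatorname{tr}(U+V).
$$

*Proof.* Expanding $Z$ gives
$$
2\operatorname{tr}Z=n(C+1)+S\operatorname{tr}(U+V)+(C-1)\operatorname{tr}(UV). \tag{7}
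$$
We first claim that
$$
\|Z-CI\|_F^2\le nS^2. \tag{8}
$$
The left side is convex in each of $U$ and $V$. Every symmetric contraction is a convex combination of symmetric involutions, so we may assume $U^2=V^2=I$ when proving (8). In that case $\|Z\|_F^2=\operatorname{tr}[(CI+SV)(CI+SU)]$. Combining this with (7), the terms in $\operatorname{tr}(U+V)$ cancel and
$$
\|Z-CI\|_F^2=(C-1)\big(nC+\operatorname{tr}(UV)\big)\le n(C^2-1).
$$
This proves (8).

For general $U,V$, put
$$
\sigma=\sqrt{\bar n-1}\ge1,\qquad b=C-S/\sigma>0,\qquad a=\bar nS/\sigma,\qquad \tau=\tfrac1n\operatorname{tr}Z-C .
$$
By (8),
$$
\chi\|Z-bI\|_F^2\le\bar n\Big(S^2+\frac{2S\tau}\sigma+\frac{S^2}{\sigma^2}\Big)=a^2+2a\tau .
$$
Since $\sqrt u\le(u+a^2)/(2a)$ for $u\ge0$, inequality (6) yields
$$
\big\||Z^\Sigma|\big\|_2\le b+a+\tau=C+\sigma S+\tau .
$$
Finally, (7) and $\operatorname{tr}(UV)\le n$ give $\tau\le\frac S{2n}\operatorname{tr}(U+V)$. ∎

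**Lemma 4.** *Let $0\le\delta\le1/2$ and let $Q,Q'\succeq(1-\delta)I$ be symmetric. Put $Z=Q(Q')^{-1}$ and $\Psi(Q)=\operatorname{tr}Q-\ln\det Q$. Then*
$$
\langle Q-I,Z-I\rangle\ge(\tfrac12-\delta)\|Z-I\|_F^2+\Psi(Q)-\Psi(Q').
$$

*Proof.* For scalars $p,p'\ge1-\delta$ and $z=p/p'$, we have the identity
$$
(p-1)(z-1)-(p-\ln p)+(p'-\ln p')=p'(z-1)^2-(z-1-\ln z).
$$
Moreover,
$$
z-1-\ln z=\int_1^z\frac{u-1}u\,du\le\frac{(z-1)^2}{2\min(1,z)} .
$$
The resulting coefficient of $(z-1)^2$ is $p'-\frac12$ if $z\ge1$, and $(p-\frac12)/z$ if $z<1$. Both are at least $\frac12-\delta$, which settles the scalar case.

Now take orthonormal eigenbases $u_i$ of $Q$ and $u_l'$ of $Q'$, with eigenvalues $p_i$ and $p_l'$. The weights $w_{il}=(u_i^\top u_l')^2$ have all row and column sums equal to 1. With $z_{il}=p_i/p_l'$,
$$
\langle Q-I,Z-I\rangle=\sum_{i,l}w_{il}(p_i-1)(z_{il}-1),\qquad
\|Z-I\|_F^2=\sum_{i,l}w_{il}(z_{il}-1)^2 .
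$$
Summing the scalar inequalities with these weights proves the lemma. ∎

## 4. Admissible truncation horizons

### 4.1. A condition on the information matrix

The trace term in Lemma 3 can be positive over one block of $m$ steps, but it telescopes over consecutive blocks. This gives the main result.

**Theorem 1.** *Under Assumption 1 and the PE condition, suppose that $\gamma_1\Sigma\preceq R(t)\preceq\gamma_2\Sigma$ for all $t\ge t_0$, with $0<\gamma_1<\gamma_2$. If*
$$
\varrho:=\lambda^m\Lambda_{\bar n}(\gamma_2/\gamma_1)<1, \tag{9}
$$
*then $m$ is admissible. If in addition $t_0=0$, then for all $t$,*
$$
\|\hat r_{\theta,m}(t)-r_\theta(t)\|_2\le\frac{\sqrt e\,\varrho}{1-\varrho}\,\max_{s\le t}\|r_\theta(s)\|_2 .
$$

*Proof.* Use the notation of Lemma 3 with $\ell=\ln(\gamma_2/\gamma_1)$, and write $\Lambda=\Lambda_{\bar n}(e^\ell)$. Fix $s\ge t_0$ and set
$$
Y_j=(\gamma_1\gamma_2)^{-1/2}\,\Sigma^{-1/2}R(s+jm)\Sigma^{-1/2}.
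$$
Both $Y_j$ and $Y_j^{-1}$ have their spectrum in $[e^{-\ell/2},e^{\ell/2}]$. Hence
$$
Y_j=c_0I+s_0U_j,\qquad Y_j^{-1}=c_0I+s_0V_j
$$
for symmetric contractions $U_j,V_j$. On that interval $y+1/y\le2c_0$, so $U_j+V_j\preceq0$.

By (2), $\Phi_j^s=\mu(Y_j^{-1}Y_{j-1})^\Sigma$. Lemma 3 and $1+u\le e^u$ give
$$
\big\||\Phi_j^s|\big\|_2\le\mu\Big(\Lambda+\frac S{2n}\operatorname{tr}(U_{j-1}-U_j)\Big)
\le\varrho\exp\Big(\frac S{2n\Lambda}\operatorname{tr}(U_{j-1}-U_j)\Big).
$$
Since $|\operatorname{tr}U_j|\le n$ and $\Lambda\ge2S$, the product over $j=1,\dots,i$ is at most $\sqrt e\,\varrho^i$. Lemma 1 completes the proof. ∎

**Corollary 1.** *If the regressor is PE with parameters $(\alpha,\beta,T)$, then for any $R(0)\succ0$, every $m$ with $\lambda^{-m}>\Lambda_{\bar n}(\lambda^{1-T}\beta/\alpha)$ is admissible.*

*Proof.* Lemma 2, applied with window length $T$, gives the hypothesis of Theorem 1 with $\gamma_2/\gamma_1$ arbitrarily close to $\lambda^{1-T}\beta/\alpha$. ∎

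For $\Sigma=I$, inequality (1) shows that the threshold in (9) is always below (4). Furthermore, the explicit constants of [1, Lemma 2] satisfy $\gamma_2/\gamma_1\ge\beta/(\alpha(1-\lambda))$. With those constants, (4) exceeds the horizon of Corollary 1 by a factor of order at least $\ln\frac1{1-\lambda}$ as $\lambda\to1$.

### 4.2. Horizons independent of the forgetting factor

Theorem 1 allows $R$ to cross its whole range in $m$ steps. When $\mu$ is close to 1 and $G_m$ varies little, (5) rules this out. The next result exploits that restriction.

**Theorem 2.** *Under Assumption 1 and the PE condition, suppose that for some $g>0$ and $0<\delta<1/2$,*
$$
(1-\delta)g\Sigma\preceq G_m(t)\preceq(1+\delta)g\Sigma\qquad\forall t\ge m .
$$
*Then, for any $R(0)\succ0$, the horizon $m$ is admissible provided that*
$$
\delta\sqrt{\bar n}<1+(\tfrac12-\delta)(\lambda^{-m}-1). \tag{10}
$$

*Proof.* Increase $\delta$ slightly, preserving (10) and $\delta<1/2$. By Lemma 2(b), there is $t_0$ such that
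$$
Y(t)=(1-\mu)g^{-1}\Sigma^{-1/2}R(t)\Sigma^{-1/2}
$$
has its spectrum in $[1-\delta,1+\delta]$ for $t\ge t_0$. Put
$$
h=\mu^{-1}-1,\qquad a=1+(\tfrac12-\delta)h,\qquad\eta=\delta/a .
$$
Then $\eta<1/2$, and (10) reads $\bar n\eta^2<1$.

*Case $\mu<\eta^2$.* Here $\mu<1/4$ and $\bar n<1/\mu$. Theorem 1 applies with $\gamma_2/\gamma_1=3$, because
$$
\mu\Lambda_{\bar n}(3)\le\tfrac53\mu+\tfrac43\sqrt{\mu(1-\mu)}\le\tfrac5{12}+\tfrac{\sqrt3}3<1 .
$$

*Case $\mu\ge\eta^2$.* Fix $s\ge t_0$ and define
$$
Y_j=Y(s+jm),\qquad \Gamma_j=g^{-1}\Sigma^{-1/2}G_m(s+jm)\Sigma^{-1/2},
$$
$$
Q_j=(1-\delta^2)Y_j^{-1},\qquad N_j=Y_j^{-1}\Gamma_j,\qquad E_j=I-N_j .
$$
By (5), $Y_j=\mu Y_{j-1}+(1-\mu)\Gamma_j$. Thus $Z_j=Y_j^{-1}Y_{j-1}=Q_jQ_{j-1}^{-1}$ satisfies
$$
\mu Z_j=I-(1-\mu)N_j,\qquad Z_j-I=hE_j .
$$
The spectra of $Q_j$ and $(1-\delta^2)\Gamma_j^{-1}$ lie in $[1-\delta,1+\delta]$. Consequently,
$$
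D_j:=Q_j-N_j=N_j\big((1-\delta^2)\Gamma_j^{-1}-I\big)
$$
obeys $\|D_j\|_F\le\delta\|N_j\|_F$.

Let $\Delta_j=\Psi(Q_j)-\Psi(Q_{j-1})$. Since $D_j=E_j+(Q_j-I)$, Lemma 4 gives
$$
\langle D_j,E_j\rangle\ge a\|E_j\|_F^2+\Delta_j/h .
$$
Expanding $\|D_j-aE_j\|_F^2\ge0$, we obtain
$$
\delta^2\|N_j\|_F^2\ge\|D_j\|_F^2\ge a^2\|E_j\|_F^2+\frac{2a}h\Delta_j. \tag{11}
$$

Set $\zeta=1-\eta^2$ and $F_j=I-\zeta N_j$. Direct expansion, followed by (11), yields
$$
\|F_j\|_F^2=n\eta^2+\zeta\big(\|E_j\|_F^2-\eta^2\|N_j\|_F^2\big)\le n\eta^2-\frac{2\zeta}{ah}\Delta_j .
$$
In the present case $w=(1-\mu)/\zeta$ belongs to $(0,1]$, and $\mu Z_j=(1-w)I+wF_j$. Apply (6) with $b=1-w$, and use $\sqrt u\le(1+u)/2$:
$$
\big\||\Phi_j^s|\big\|_2\le1-\frac w2+\frac{w\chi}2\|F_j\|_F^2
\le\exp\Big(-\frac w2(1-\bar n\eta^2)-\frac{w\chi\zeta}{ah}\Delta_j\Big).
$$
The $\Delta_j$ telescope, and $\Psi(Q_j)$ is bounded uniformly in $s$ and $j$. Since $\bar n\eta^2<1$, Lemma 1 applies. ∎

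**Corollary 2.** *Suppose that the regressor is PE with*
$$
\frac{\beta-\alpha}{\beta+\alpha}<\min\Big(\frac12,\frac1{\sqrt{\bar n}}\Big). \tag{12}
$$
*Then there is $m_0$, depending only on $(\bar n,\beta/\alpha,T)$, such that every $m\ge m_0$ is admissible for every $\lambda\in(0,1)$ and every $R(0)\succ0$. For $\lambda$ close enough to 1, the horizon $m=T$ is admissible.*

*Proof.* Choose $\lambda_0<1$ and $m_1\ge T$ such that $(\kappa_m-1)/(\kappa_m+1)$ is below the right side of (12) whenever $\lambda\ge\lambda_0$ and either $m\ge m_1$ or $m=T$. Lemma 2(a) and Theorem 2 cover these cases.

For $\lambda<\lambda_0$, Corollary 1 and the bound $\Lambda_{\bar n}(\kappa)\le\sqrt{\bar n}\,\kappa$ cover every
$$
m>T-1+\frac{\ln(\sqrt{\bar n}\,\beta/\alpha)}{\ln(1/\lambda_0)} .
$$
Take $m_0$ larger than both this number and $m_1$. ∎

For $\Sigma=I$ and $n\ge4$, condition (12) is $\beta/\alpha<(\sqrt n+1)/(\sqrt n-1)$.

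**Remark 1.** Suppose that $\frac1T\sum_{k=t+1}^{t+T}x(k)x(k)^\top$ converges to some $\Sigma\succ0$ as $T\to\infty$, uniformly in $t$. Then (12) holds for large $T$. Hence every PE regressor that is periodic, or a finite sum of sinusoids, has an admissible horizon independent of $\lambda$.

## 5. Lower bounds on the horizon

In this section $\Sigma=I$. A *symmetric conference matrix* of order $p$ is a symmetric matrix $\mathcal C$ with zero diagonal, off-diagonal entries $\pm1$, and $\mathcal C^2=(p-1)I$. One exists for $p=2$, and whenever $p-1$ is a prime power congruent to 1 modulo 4 [8].

Let $p$ be the largest such order not exceeding $n$. By the prime number theorem for arithmetic progressions, $p/n\to1$ as $n\to\infty$.

### 5.1. Destabilizing regressors

**Theorem 3.** *In each of the following cases, there are a periodic PE regressor and $R(0)\succ0$ with the stated property for which $m$ is not admissible.*

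*(a) Let $\kappa>1$, and let $m$ be a multiple of $n$ with $\lambda^{-m}\le\Lambda_p(\kappa)$. The eigenvalues of $R(t)$, $t\ge0$, lie in an interval $[\gamma_1,\gamma_2]$ with $\gamma_2/\gamma_1\le\kappa\lambda^{1-n}$.*

*(b) Let $T\ge n$ and $\ell=\ln(\beta/\alpha)>0$, and let $m$ be a multiple of $T$ with $\lambda^{-m}\le\sqrt{p-1}\sinh\ell-\cosh\ell$. The PE parameters are $(\alpha,\beta,T)$.*

*(c) Let $n$ be a power of 4, $T\ge n$ and $\beta/\alpha>(\sqrt n+1)/(\sqrt n-1)$. Let $m$ be a multiple of $T$ with $\lambda^m\ge\mu_0$, where $\mu_0<1$ depends only on $n$ and $\beta/\alpha$. The PE parameters are $(\alpha,\beta,T)$.*

*Proof.* *Common construction.* Let $T\ge n$ divide $m$. Choose an orthonormal basis $u_1,\dots,u_n$, a number $\delta\in(0,1]$, and numbers $\varepsilon_{ij}\in[-1,1]$ that are periodic in $j\in\mathbb Z$. Divide the times $(j-1)m+1,\dots,jm$ into rounds of length $T$. At position $i\le n$ of each round, take
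$$
x(t)=\sqrt{(1-\lambda^T)(1+\delta\varepsilon_{ij})}\;u_i ,
$$
and take $x(t)=0$ at the other positions.

Every window of length $T$ contains each position once. For $\delta<1$, the regressor is therefore PE with level ratio $(1+\delta)/(1-\delta)$. Only this ratio matters, since scaling $x$ by a constant and $R(0)$ by its square leaves $\Phi$ unchanged.

Define
$$
z_{ij}=(1-\mu)\sum_{l\ge0}\mu^l(1+\delta\varepsilon_{i,j-l}),\qquad R(0)=\sum_i\lambda^{T-i}z_{i0}u_iu_i^\top .
$$
The $z_{ij}$ will be positive in each case. By (5), $R(jm)=\sum_i\lambda^{T-i}z_{ij}u_iu_i^\top$, and so
$$
\Phi_j^0=\mu\sum_i\frac{z_{i,j-1}}{z_{ij}}u_iu_i^\top
=I-(1-\mu)\sum_i\frac{1+\delta\varepsilon_{ij}}{z_{ij}}u_iu_i^\top. \tag{13}
$$

It suffices to find a nonzero vector $\xi\ge0$ such that
$$
\xi^\top|\Phi_j^0|\ge\xi^\top\qquad\text{for all }j. \tag{14}
$$
Indeed, take $r_v\equiv1$. For $j\ge2$, the vector $d(jm)$ is periodic in $j$ and is a nonnegative combination of the vectors $|u_i|$. Each $|u_i|$ has a positive coefficient at least once per period. By (3) and (14), $\xi^\top\hat r_{\theta,m}(jm)$ then increases by at least a fixed positive amount in every period.

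*Cases (a) and (b).* Diagonalize
$$
H=\operatorname{diag}\big(\mathcal C/\sqrt{p-1},\,0_{n-p}\big)=\sum_i\varepsilon_iu_iu_i^\top
$$
and take $\varepsilon_{ij}=(-1)^j\varepsilon_i$. Then
$$
z_{ij}=1+(-1)^j\rho\,\varepsilon_i,\qquad\rho=\delta\,\frac{1-\mu}{1+\mu}<1 .
$$
By (13), $\Phi_j^0$ is block diagonal with leading $p\times p$ block
$$
\frac\mu{1-\rho^2}\Big((1+\rho^2)I-(-1)^j\frac{2\rho}{\sqrt{p-1}}\,\mathcal C\Big).
$$
Let $\xi$ be the indicator vector of the first $p$ coordinates. Then (14) holds if
$$
\mu\,\frac{1+\rho^2+2\rho\sqrt{p-1}}{1-\rho^2}=\mu\,\Lambda_p\Big(\frac{1+\rho}{1-\rho}\Big)\ge1. \tag{15}
$$

For (b), take $\delta=(\beta-\alpha)/(\beta+\alpha)=\tanh(\ell/2)$. Substituting the value of $\rho$ turns (15) into
$$
\mu\big(2\delta\sqrt{p-1}-1-\delta^2\big)\ge1-\delta^2,
$$
which is the hypothesis of (b).

For (a), take $T=n$ and choose $\delta\le1$ so that $(1+\rho)/(1-\rho)=\min(\kappa,1/\mu)$. Then (15) follows either from the hypothesis or from $\Lambda_p(1/\mu)\ge1/\mu$. The regressor is PE with window length $2m$, even if $\delta=1$.

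It remains to bound $R(t)$ in (a). Just after position $i$ of a round in block $j$, its eigenvalue along $u_i$ lies between $z_{i,j-1}$ and $z_{ij}$. That eigenvalue is multiplied by $\lambda$ at most $n-1$ times before its next update, and $R(0)$ fits the same periodic pattern. Hence
$$
\lambda^{n-1}(1-\rho)I\preceq R(t)\preceq(1+\rho)I\qquad\forall t\ge0 .
$$

*Case (c).* Let $n=4^k$ and $\delta=(\beta-\alpha)/(\beta+\alpha)>1/\sqrt n$. Index both the coordinates and the basis by $\mathbb F_2^{2k}$, and take $u_a(b)=(-1)^{a\cdot b}/\sqrt n$. The standard bent function [9]
$$
f(a)=(-1)^{a_1a_2+\dots+a_{2k-1}a_{2k}}
$$
satisfies $\sum_af(a)(-1)^{a\cdot b}=\sqrt n\,f(b)$, as one checks for each pair of coordinates.

Let $a^{(j)}$ run cyclically through $\mathbb F_2^{2k}$ and put $\varepsilon_{aj}=-f(a+a^{(j)})$. The preceding identity shows that $H_j=\sum_a\varepsilon_{aj}u_au_a^\top$ has diagonal entries $-1/\sqrt n$ and off-diagonal entries $\pm1/\sqrt n$. It also shows that each sequence $j\mapsto\varepsilon_{aj}$ has mean $-1/\sqrt n$. Thus $z_{aj}\to1-\delta/\sqrt n$ as $\mu\to1$, and (13) becomes
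$$
\Phi_j^0=I-(1-\mu)\Big(\frac{I+\delta H_j}{1-\delta/\sqrt n}+o(1)\Big).
$$
The remainder depends only on $(n,\delta,\mu)$ and on $j$ modulo $n$. Every column sum of $|\Phi_j^0|$ is therefore
$$
1+(1-\mu)\Big(\frac{\delta\sqrt n-1}{1-\delta/\sqrt n}+o(1)\Big).
$$
This exceeds 1 for $\mu$ near 1, so (14) holds with $\xi$ the all-ones vector. ∎

**Remark 2.** The factor $\lambda^{1-n}$ in (a) disappears if bounds are imposed only at the times $jm$. Multiply the regressors along $u_i$ by $\lambda^{(i-n)/2}$ and rescale $R(0)$ accordingly. This preserves $\Phi$ and gives $R(jm)=I\pm\rho H$. Conversely, the proof of Theorem 1 bounds $\hat r_{\theta,m}(jm)$ using only those times. For this sampled problem, with $p=n$ and $n\mid m$, condition (9) is thus necessary and sufficient in the worst case, for every $\lambda$.

### 5.2. The worst-case horizon

For $\kappa>1$, let $M_\kappa$ be the largest horizon that is inadmissible for some PE regressor and some $R(0)$ whose information matrices obey bounds of ratio $\kappa$ for all $t\ge0$. For $\beta>\alpha$ and $T\ge n$, let $M_{\rm PE}$ be the corresponding maximum over all $R(0)\succ0$ and all regressors with PE parameters $(\alpha,\beta,T)$. An empty maximum is taken to be 0.

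**Corollary 3.** *(i) For all $n\ge2$, $\lambda\in(0,1)$ and $\kappa>1$,*
$$
\frac{\ln\Lambda_p(\kappa)}{\ln(1/\lambda)}-2n^{3/2}<M_\kappa\le\frac{\ln\Lambda_n(\kappa)}{\ln(1/\lambda)} .
$$

*(ii) Let $n$ be a power of 4. If $\beta/\alpha<(\sqrt n+1)/(\sqrt n-1)$, then $M_{\rm PE}$ is bounded uniformly in $\lambda$. If the reverse strict inequality holds, then $M_{\rm PE}=\Theta(1/(1-\lambda))$ as $\lambda\to1$.*

*(iii) Put $\ell=\ln(\beta/\alpha)$ and $L=\max(1,\sqrt n\sinh\ell-\cosh\ell)$. For $n>16$, every limit point of $\lambda^{-M_{\rm PE}}$ as $\lambda\to1$ lies in $[(1-\epsilon_n)L,(1+\epsilon_n)L]$. Here $\epsilon_n$ depends only on $n$ and tends to 0 as $n\to\infty$.*

*Proof.* (i) The upper bound is Theorem 1. For the lower bound, let $\sigma=\sqrt{p-1}$. On $u\ge0$, the function $u\mapsto\ln\Lambda_p(e^u)$ vanishes at 0 and has derivative at most $\sigma$. Let $m$ be the largest multiple of $n$ not exceeding
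$$
\frac{\ln\Lambda_p(\kappa)}{\ln(1/\lambda)}-\sigma(n-1).
$$
This $m$ exceeds the claimed lower bound, so we may assume $m>0$. The derivative bound then gives $\kappa'=\kappa\lambda^{n-1}>1$ and $\Lambda_p(\kappa')\ge\lambda^{-m}$. Apply Theorem 3(a) with $\kappa'$.

(ii) Combine Corollaries 1 and 2 with Theorem 3(c).

(iii) Write $S=\sinh\ell$, $C=\cosh\ell$ and $\delta=\tanh(\ell/2)$, and let $\nu$ be a limit point. Theorem 3(b) gives
$$
\nu\ge\max(1,\sqrt{p-1}\,S-C)\ge L-(\sqrt n-\sqrt{p-1})S .
$$
Since $C\le S+1$, we have $(\sqrt n-1)S\le2L$. The lower bound now follows from $p/n\to1$.

For the upper bound, suppose first that $\delta>n^{-1/4}$. Then $C\le S/\delta\le n^{1/4}S$, and Corollary 1 gives
$$
\nu\le\sqrt nS+C\le\frac{1+n^{-1/4}}{1-n^{-1/4}}\,L .
$$
Suppose next that $\delta\le n^{-1/4}<1/2$. We may assume $\nu>1$. Along the corresponding sequence of forgetting factors, $M_{\rm PE}\to\infty$, so $\kappa_{M_{\rm PE}}\to\beta/\alpha$. Condition (10) must fail for these horizons. In the limit,
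$$
\nu-1\le\frac{2(\delta\sqrt n-1)}{1-2\delta}.
$$
Since $\sqrt nS-C=1+2(\delta\sqrt n-1)/(1-\delta^2)$, this yields $\nu\le L/(1-2n^{-1/4})$. ∎

## 6. Application to time-varying parameters

Suppose that the increments of $\theta^\circ(t)$ lie in known, uniformly bounded intervals. The radii in [1, Section 5] are then obtained by replacing $q(k)$ with $[\,q(k)\ \ {-A(k)}\,]$, and $r_v$ with the joint radius of the noise and the increment.

The matrix $|\Phi(t,t-m)|$ in (3) is unchanged. The untruncated radius remains bounded by (2), and the inequalities $d\le r_\theta\le\hat r_{\theta,m}$ still hold. Lemma 1 uses nothing else. Theorems 1 and 2 and Corollaries 1 and 2 therefore hold with the same constants.

## 7. Some numerical values

The following values are evaluations of the proved bounds, with $\Sigma=I$.

**Bounded information matrix.** Take $n=6$, $\gamma_2/\gamma_1=2$ and $\lambda=0.999$. Formula (4) certifies $m\ge2484$, whereas Theorem 1 certifies $m\ge1074$. The proof of Corollary 3(i) supplies data in this class for which $m=1062$ is not admissible.

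**Balanced excitation.** Take $n=T=4$ and $\beta/\alpha=2$. For every $\lambda\in[0.9,1)$ we have $\kappa_4<3$, so Theorem 2 certifies $m=4$. At $\lambda=0.999$, formula (4) requires $m\ge1386$ even with the most favorable $\gamma_1$ and $\gamma_2$.

## 8. Conclusion

Under the assumptions of [1], we have replaced the constant $n\kappa$ in the stability condition by $\Lambda_n(\kappa)$. In conference-matrix dimensions, this determines the worst-case horizon up to an additive term independent of $\lambda$ and $\kappa$. Sufficiently balanced excitation removes the dependence on $\lambda$ altogether, and the critical excitation ratio has been identified when $n$ is a power of 4.

The exact constants in the remaining dimensions are left open, as is the behavior at the critical ratio itself. It would also be useful to know how much shorter the horizon can be for random regressors or for regressors with an autoregressive structure.
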